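# The Complexity of Auditing Statistic Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistic maximal leakage (SML), introduced by Wang, Lin and Fanti, measures what a data release mechanism reveals about one known secret under the worst prior. We determine the complexity of approximating SML when the mechanism and the secret are given as Boolean circuits, so that the secret may take exponentially many values. Approximation with a constant ratio $\alpha$, or with additive gap $\log\alpha$, is NEXP-complete for $1\le\alpha<e/(e-1)$, EXP-complete for $\alpha=e/(e-1)$, and PSPACE-complete for $\alpha>e/(e-1)$. The PSPACE-hardness can come from the secret alone. For bitwise randomized response on $n$ bits, with any fixed rational flip probability in $(0,1/2)$, it is PSPACE-hard to approximate the SML of a circuit-defined secret within additive error $n^{1-\delta}$, for every fixed $\delta>0$.

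## I. Introduction

A privacy measure is useful to a data holder only if its value can be established for the mechanism at hand. Given the code of a mechanism, how hard is it to find out how much it leaks?

We study this question for statistic maximal leakage [1]. A data holder has a parameter $\theta$, releases a randomized version of it, and wants to hide a known function $\mathfrak g(\theta)$. SML refines maximal leakage [2] by taking that function into account, and it has since been applied to the release of text [3].

Wang, Lin and Fanti study computation when the full policy matrix is the input. They give a flow algorithm for deterministic mechanisms, prove NP-hardness in general, and state a fully polynomial approximation scheme. However, the matrix has a row for every possible dataset, so an auditor will normally hold a program instead. This leaves three questions:

1. *Accuracy:* How does the cost of an audit depend on the error allowed?
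2. *Certification:* Can the designer at least supply a short proof that the leakage is small?
3. *Standard mechanisms:* Does the problem become easy when the mechanism is fixed and only the secret varies?

Our contributions are as follows.

- *A complete classification.* For circuits, we determine the complexity at every constant approximation ratio. It falls from NEXP to PSPACE at $e/(e-1)$, and is EXP at that single value (Thm. 1). The corresponding additive gap is about $0.66$ bits.
- *Unconditional limits.* No polynomial-time algorithm on circuits reaches the threshold ratio. Below it, no proof system has polynomial-size certificates of small leakage (Cor. 1).
- *Randomized response.* Flipping each bit independently with probability $p<1/2$ has maximal leakage $n\log(2-2p)$. Yet its SML is PSPACE-hard to approximate within $n^{1-\delta}$ when the secret is given by a circuit (Thm. 2).

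These are worst-case results. The hard secrets are specially constructed and take exponentially many values.

## II. Related Work

We divide earlier work into *privacy verification* and *coverage and proof systems*.

### A. Privacy Verification

*Other measures.* For loop-free Boolean programs, bounding min-entropy leakage is PP-hard [4], and deciding pure differential privacy is $\mathrm{coNP}^{\#\mathrm P}$-complete [5]. These results reflect the difficulty of exact counting. SML also requires a joint choice of one dataset for every secret value, and this choice drives our results.

*Explicit matrices.* One-shot channel coding is the special case of SML in which every secret value has the same available rows. Barman and Fawzi [6], building on Feige [7], showed that its best polynomial-time approximation factor is $1-1/e$ unless P = NP.

The approximation scheme stated in [1, Thm. 1] cannot exist unless P = NP. In the hardness reduction given there, the exponential of the SML is a polynomially bounded multiple of $1/3$, so such a scheme would compute it exactly. (All references to [1] are to its arXiv version.)

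### B. Coverage and Proof Systems

*Parallel algorithms.* Submodular maximization under a matroid admits a $(1-1/e-\varepsilon)$-approximation in few adaptive rounds [8], [9]. Our polynomial-space algorithm adapts the multiplicative greedy method of [8] to the concave relaxation of [10]. Li, Liu and Vondrák [11] showed that reaching $1-1/e$ takes polynomially many rounds in the value-oracle model. That is the closest precedent we know for our threshold case, but an oracle bound does not apply to mechanisms whose code is given.

*Proof systems.* Our NEXP bound scales up Feige's partition gadget using [12]. A similar drop from NEXP to PSPACE occurs when two provers may use no-signaling strategies [13]. Our other two lower bounds turn Shen's proof of IP = PSPACE [14] into a tiling problem. For EXP we run it for exponentially many rounds, in the spirit of the space-bounded verifiers of [15]. The embedding in randomized response uses Wyner's idea of weakening a signal by storing it as a parity [16].

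## III. Notation and Problem Setting

Logarithms are natural, and expectations over a finite set are uniform. The parameter set $\mathbf\Theta$ consists of all bit strings of a given length. One circuit computes the secret $\mathfrak g(\theta)$. Another computes the output $\theta'$ of the mechanism $\mathcal M$ from $\theta$ and fair coins. We write $W(\theta'|\theta)$ for the policy matrix, $s$ for the number of values of $\mathfrak g$, and $\mathbf\Theta_g=\mathfrak g^{-1}(g)$.

SML is defined by
$$\Pi=\sup\log\frac{\mathbb P(\hat G=G)}{\max_g\mathbb P(G=g)},$$
where $G$ is the secret and the supremum is over priors on $\mathbf\Theta$ and guesses $\hat G$ based on the output. A *transversal* chooses one $\theta_g\in\mathbf\Theta_g$ for each $g$. By [1, Prop. 1],
$$\Psi:=e^{\Pi}=\max_{(\theta_g)}\sum_{\theta'}\max_g W(\theta'|\theta_g).\tag{1}$$
Thus $\omega:=\Psi/s$ is the best probability, over transversals and attackers, of recovering a uniformly random secret.

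**Definition 1** (Auditing problems). Fix $\alpha\ge1$. The input consists of the two circuits and a rational $K>1$. Yes-instances have $\Pi\ge\log K$. No-instances have $\Pi<\log K-\log\alpha$ in the *additive problem*, and $\Pi<(\log K)/\alpha$ in the *ratio problem*.

These are promise problems, and hardness is under deterministic polynomial-time many-one reductions. We put $\alpha^*=e/(e-1)$.

## IV. Complexity of Statistic Maximal Leakage

We state the classification first and then present its ingredients.

**Theorem 1** (Complexity of auditing). *For mechanisms and secrets given by circuits, the additive and ratio problems are both*

- *NEXP-complete if $1\le\alpha<\alpha^*$;*
- *EXP-complete if $\alpha=\alpha^*$;*
- *PSPACE-complete if $\alpha>\alpha^*$.*

**Corollary 1** (Unconditional limits). *For $\alpha\le\alpha^*$, neither problem has a polynomial-time algorithm. For $\alpha<\alpha^*$, neither has a polynomial-time verifier that accepts some polynomial-length certificate for every no-instance and none for any yes-instance.*

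(Proofs in App. E.)

### A. Algorithms

**Proposition 1** (Approximating the advantage). *One can compute a number $\Lambda$ with $\Psi-1\le\Lambda\le\alpha(\Psi-1)$ in exponential time for $\alpha=\alpha^*$, and in polynomial space for each fixed $\alpha>\alpha^*$.*

(Proof in App. A.) The first algorithm solves a linear program. The second updates exponentially many weights for polynomially many rounds, and recomputes each weight when it is needed.

### B. Tiling Systems

The lower bounds pass through an exact cover problem.

**Definition 2** (Tiling system). A tiling system has *owners* $Z$, *slots* $Y$, and Boolean cubes $O$ and $C$, where $|Y|=|Z||C|$. Each owner $z$ has a nonempty set of *options* $O_z\subseteq O$. Each option gives an injection $c\mapsto y(z,o,c)$ from $C$ to $Y$, whose image is the *tile* $N(z,o)$. Every slot lies in some tile. The sets and maps are specified by circuits, together with $|Z|$ and one valid pair $(z,o)$.

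The system is *tileable* if some choice of one tile per owner partitions $Y$. It is *$\mu$-obstructed* if some $h:Y\to[0,1]$ satisfies
$$\mathbb E_z\max_{o\in O_z}\mathbb E_c\,h(y(z,o,c))\le\mathbb E_y\,h(y)-\mu.\tag{2}$$

**Lemma 1** (Computation as tiling). *Let $L\in\mathrm{EXP}$. From a string $\xi$ one can compute in polynomial time a tiling system with $|C|\ge2$ and a rational $\mu\in(0,1)$. The system is tileable if $\xi\in L$, and $\mu$-obstructed otherwise. If $L\in\mathrm{PSPACE}$, then $|O|$, $|C|$ and $1/\mu$ can be bounded by a polynomial in $|\xi|$.*

(Proof in App. B.) An owner is a claim in an interactive proof. It either stays on its own slots or displaces the claims of the next round. Only true claims have slots in the last round.

### C. Hardness at and below the Threshold

**Lemma 2** (From tilings to leakage). *Let $L\in\mathrm{NEXP}$. From $\xi$, a tiling system, and a positive integer $\kappa$ in unary, one can compute in polynomial time a mechanism, a secret, and its number of values $s\ge2$, with the following properties. If $\xi\in L$ and the system is tileable, then $\omega=1$. If $\xi\notin L$ and the system is $\mu$-obstructed, where $\mu\ge0$, then*
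$$\omega\le1-\frac1e-\frac{\mu^2}{2e}+2|Z|\,2^{-\kappa}.$$

(Proof in App. C.) A two-prover game brings $\omega$ down to $1-1/e$, up to an exponentially small error. The obstruction then pushes it strictly lower. An exponentially small $\mu$ suffices, which is why the threshold case captures EXP.

## V. Hardness for Randomized Response

We now fix the mechanism. Let $\mathrm{RR}_p$ act on $\{0,1\}^n$ by flipping each bit independently with probability $p$. This is the record-by-record form of randomized response. The form analyzed in [1] replaces the whole parameter at once, and its SML depends on the secret only through $s$.

**Theorem 2** (Hardness from the secret alone). *Fix a rational $p\in(0,1/2)$ and $\delta\in(0,1)$. Given a circuit for a secret on $\{0,1\}^n$ and its number of values $s$, it is PSPACE-hard to distinguish*
$$\Pi\ge\log(0.9\,s)\qquad\text{from}\qquad\Pi\le\log s-n^{1-\delta}$$
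*under $\mathrm{RR}_p$. For each $\alpha>\alpha^*$, the additive problem restricted to $\mathrm{RR}_p$ is PSPACE-complete.*

(Proof in App. D.) Since $0\le\Pi\le n\log2$, the gap is nearly as large as possible. In the first case, some prior makes the secret uniform and lets the attacker recover it with probability at least $0.9$. In the second, every prior that makes it uniform leaves the attacker a success probability of at most $\exp(-n^{1-\delta})$.

We cannot shape the noise into tiles, so we make the *slots* the secrets. A block of data announces an owner clearly, and announces an option and a position in its tile through signals of small strength $a$. Under a tiling the signals cancel to first order, and the block loses only about $a^4$ of its capacity. An obstruction forces a loss of about $a^2$. Both estimates hold up to polynomial factors, so an inverse-polynomial $a$ separates them.

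## VI. Conclusion and Discussion

We have classified the approximation of SML for circuits at every constant ratio. We have also shown that knowing the secret can turn a leakage with a closed form into a PSPACE-hard quantity. Three problems remain.

*The threshold for randomized response.* For $\mathrm{RR}_p$ and $\alpha\le\alpha^*$, we prove only that the additive problem is PSPACE-hard. Its transition may occur at a different constant.

*Deterministic mechanisms.* Our lower bounds use noise. For deterministic circuits, $\Psi$ is the matching number of a succinct bipartite graph, and we do not know the complexity of approximating it within a constant factor.

*Structured secrets.* Efficient audits must restrict the secret as well as the mechanism, unless P = PSPACE. Linear statistics are a natural class to study next.

## Appendix A: Proof of Prop. 1

We use only the following property. There is an integer $N\ge\max(2,|\mathbf\Theta|)$ of polynomial bit length such that all $NW(\theta'|\theta)$ are integers computable in polynomial space. This also holds for $\mathrm{RR}_p$ with rational $p$.

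### A. Reduction to Coverage

Fix $\theta_0$. For $\theta$ outside its secret class, let
$$S_\theta=\{(\theta',i):i\in\mathbb Z,\ NW(\theta'|\theta_0)<i\le NW(\theta'|\theta)\},$$
so that $|S_\theta|\le N$. Let $\mathrm{OPT}$ be the largest size of a union of these sets, with one set from each remaining class. By (1), $N(\Psi-1)=\max_{\theta_0}\mathrm{OPT}$. We can enumerate $\theta_0$, so it suffices to approximate $\mathrm{OPT}$. The case $\mathrm{OPT}=0$ is detected by enumeration, so assume $\mathrm{OPT}\ge1$.

For weights $x_\theta\ge0$ and an element $v$, put
$$x(v)=\sum_{\theta:v\in S_\theta}x_\theta,\qquad F(x)=\sum_v\big(1-e^{-x(v)}\big),\qquad D_\theta(x)=\sum_{v\in S_\theta}e^{-x(v)}.$$
Then $F$ is concave, with partial derivatives $D_\theta$.

Call $x$ *feasible* if each class has total weight at most $1$. For feasible $x$, choose one member of each class independently, taking $\theta$ with probability at least $x_\theta$. An element $v$ is missed with probability at most $e^{-x(v)}$. Hence $F(x)\le\mathrm{OPT}$.

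### B. Exponential Time

Maximize $\sum_v\min(1,x(v))$ over feasible $x$. This linear program has exponential size and value at least $\mathrm{OPT}$. Since $\min(1,t)\le\alpha^*(1-e^{-t})$ for $t\ge0$, its value is at most $\alpha^*\mathrm{OPT}$.

### C. Polynomial Space

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. The *thresholds* are $\lambda=N(1+\varepsilon)^{-j}$ for $j=0,1,\dots$, ending at the first value $\lambda_{\min}\le\varepsilon/(2N)$. Choose a rational $\tau>0$ and an integer $R$, with $1/\tau$ and $R$ polynomial in $\log N$, such that
$$\tau\le\varepsilon^2,\qquad(N/\lambda_{\min})^\tau\le1+\varepsilon,\qquad(1+\tau)^R\ge N/\tau.$$

Start from $x_\theta=\tau/N$ and run phases $i=1,\dots,1/\varepsilon$. During phase $i$, a class is *open* while its weight is below $i\varepsilon$. The phase runs $R$ rounds at each threshold, in decreasing order of thresholds.

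In a round, a fixed finite-precision test marks every $\theta$ with $D_\theta\ge(1+\varepsilon)\lambda$, and no $\theta$ with $D_\theta<\lambda$. All marked weights in open classes are then multiplied by $1+\tau$ simultaneously.

Weights only increase, so derivatives only decrease. After the rounds at $\lambda$, every $\theta$ in an open class satisfies
$$D_\theta<(1+\varepsilon)\lambda.\tag{3}$$
Otherwise it was multiplied $R$ times and has weight at least $1$.

Suppose a round takes $x$ to $x'$. For marked $\theta$, Jensen's inequality gives
$$D_\theta(x')\ge|S_\theta|\big(D_\theta(x)/|S_\theta|\big)^{1+\tau}\ge\lambda/(1+\varepsilon).$$
By concavity, $F$ gains at least $\lambda/(1+\varepsilon)$ per unit of added weight.

Let $x^i$ be the weights after phase $i$, and put $M_g=\max_{\theta\in\mathbf\Theta_g}D_\theta(x^i)$. If class $g$ receives weight at threshold $\lambda$ in this phase, then $M_g\le(1+\varepsilon)^2\lambda$. This follows from (3) at the previous threshold, and is trivial at $\lambda=N$.

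Each class has weight at most $i\varepsilon+\tau$ after phase $i$. So a class that is closed at the end of the phase has gained at least $\varepsilon(1-\varepsilon)$ during it. A class that is still open has $M_g\le\varepsilon/N$ by (3). With $\varepsilon'=\varepsilon(1-\varepsilon)/(1+\varepsilon)^3$, we get
$$F(x^i)-F(x^{i-1})\ge\varepsilon'\Big(\sum_gM_g-\varepsilon\Big)\ge\varepsilon'\big((1-\varepsilon)\mathrm{OPT}-F(x^i)\big).$$
The last step holds because $\sum_gM_g$ is at least the sum of $e^{-x^i(v)}$ over an optimal union, which is at least $\mathrm{OPT}-F(x^i)$.

Iterating gives the lower bound in
$$\big(1-\varepsilon-(1+\varepsilon')^{-1/\varepsilon}\big)\mathrm{OPT}\le F(x^{1/\varepsilon})\le(1+\tau)\mathrm{OPT}.$$
The upper bound follows from concavity, since $x^{1/\varepsilon}/(1+\tau)$ is feasible. The ratio of the two bounds tends to $\alpha^*$ as $\varepsilon\to0$. For small enough $\varepsilon$, a rescaled numerical estimate of $F$ therefore has ratio at most $\alpha$.

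There are polynomially many rounds, and each weight is determined by the number of times it has been multiplied. That counter can be computed in polynomial space with recursive calls to the counters of the previous round. The recursion has polynomial depth, so the total space is polynomial. ∎

## Appendix B: Proof of Lemma 1

### A. Arithmetization

By [17], $L$ is decided by an alternating machine in polynomial space and $2^{\mathrm{poly}}$ steps. If $L\in\mathrm{PSPACE}$, polynomially many steps suffice.

Write the computation as a program on polynomially many Boolean registers $x_1,\dots,x_m$. An instruction sets one register to a constant, to the NAND of two registers, or to an existentially or universally chosen bit. The program first initializes all registers. For each machine step, it then chooses one existential and one universal bit and applies the transition circuit. That circuit uses the bit appropriate to the current state and leaves halted configurations unchanged. At the end, $x_1$ holds the acceptance flag.

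Let $T$ be $m+1$ times the number of instructions executed. Let $q$ be the least power of two with $q\ge6T$. The field $\mathbb F=\mathrm{GF}(q)$ can be constructed in time polynomial in $\log q$ [18]. Write $x^{i\leftarrow c}$ for $x$ with coordinate $i$ replaced by $c$.

Starting from $f_0(x)=x_1$, define polynomials over $\mathbb F$ by
$$f_t(x)=A_t\big(x,\ f_{t-1}(x^{i\leftarrow0}),\ f_{t-1}(x^{i\leftarrow1})\big),\qquad i=i(t).$$
We process the instructions from last to first. For an instruction that writes to $x_i$, take $A_t(x,u,v)$ to be

- $u+v-uv$ for an existential choice;
- $uv$ for a universal choice;
- $(1-\gamma)u+\gamma v$ for an assignment, where $\gamma$ is $0$, $1$ or $1-x_jx_l$.

After each instruction, insert $m$ linearization steps. These are the assignments with $\gamma=x_i$, for $i=1,\dots,m$.

Each group of linearizations restores multilinearity without changing values at Boolean points. Hence every $f_t$ has degree at most $3$ in each variable, and its Boolean values give the outcome of the remaining program. In particular, $f_T$ is multilinear and constant on the Boolean cube. It therefore equals $\mathbf 1[\xi\in L]$ on all of $\mathbb F^m$. Both $i(t)$ and $A_t$ are computable in polynomial time from $t$ in binary.

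### B. The System

A *claim* is a triple $(t,x,a)$ with $x\in\mathbb F^m$ and $a\in\mathbb F$. It is *true* if $a=f_t(x)$. Let $Z_0$ contain all claims with $1\le t<T$, and put
$$Z=Z_0\cup\{(T,x,1):x\in\mathbb F^m\},\qquad Z'=Z_0\cup\{(0,x,x_1):x\in\mathbb F^m\}.$$
Take $C=\mathbb F$ and $Y=Z'\times\mathbb F$. Then $|Z|=|Z'|\le Tq^{m+1}$.

The owner $(t,x,a)$, with $i=i(t)$, has two kinds of option.

- *Stay*, allowed if $t<T$. Its map is $c\mapsto((t,x,a),c)$.
- *Move*, given by a univariate polynomial $\psi$ of degree at most $3$ with $A_t(x,\psi(0),\psi(1))=a$. If $t=1$, we also require $\psi(c)\equiv f_0(x^{i\leftarrow c})$. Its map is
$$c\mapsto\big((t-1,\ x^{i\leftarrow c},\ \psi(c)),\ x_i\big).$$

Both maps are injective, and we can take $|O|=2q^4$. Owners at level $T$ have the option $\psi\equiv1$.

Every true owner has the *honest* move $\psi(c)=f_{t-1}(x^{i\leftarrow c})$. The map $(x,c)\mapsto(x^{i\leftarrow c},x_i)$ is a bijection of $\mathbb F^m\times\mathbb F$. So the honest moves of the true claims at level $t$ partition the slots of the true claims at level $t-1$. In particular, every slot at level $0$ lies in a tile. All other slots lie in stay tiles.

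If $\xi\in L$, all owners at level $T$ are true. Let true owners move honestly and false owners stay. This is a tiling.

If $\xi\notin L$, define
$$h(t,x,a)=\tfrac12\big(\mathbf 1[a=f_t(x)]+3t/q\big)\in[0,1],$$
and give each slot the value of its claim. Every option of an owner $z$ has $\mathbb E_ch(y(z,o,c))\le h(z)$. This is clear for stays and for true owners. For a false owner, $\psi$ differs from $c\mapsto f_{t-1}(x^{i\leftarrow c})$, so the new claim is true with probability at most $3/q$.

Finally, all owners at level $T$ are false, so
$$\sum_{Z'}h-\sum_Zh=q^m\Big(\frac12-\frac{3T}{2q}\Big)\ge\frac{q^m}4.$$
Thus (2) holds with $\mu=1/(4Tq)$. If $L\in\mathrm{PSPACE}$, both $T$ and $q$ are polynomial. ∎

## Appendix C: Proof of Lemma 2

### A. A Regular Two-Prover Game

We use three published results.

1. Every NEXP language has a nonadaptive polynomial-time verifier with oracle access to a proof, completeness $1$ and soundness $1/2$ [12].
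2. There is a constant $c_0$ with the following property. Let $|\mathbb F|\ge c_0d$ and $f:\mathbb F^m\to\mathbb F$. Suppose that $\lambda\mapsto f(w+\lambda w')$ has degree at most $d$ for all but a fraction $\epsilon\le1/16$ of the pairs $(w,w')$. Then $f$ differs from some polynomial of total degree at most $d$ on at most a fraction $2\epsilon$ of the points [19, Thm. 13].
3. If a two-prover game with answer sets $A,B$ has value $1-\epsilon$, its $t$-fold parallel repetition has value at most $(1-\epsilon^3/6000)^{t/\log_2(|A||B|)}$ [20], [21].

The following consequence is standard in substance. We include a proof because we need exact regularity.

**Lemma C.1.** *Let $L\in\mathrm{NEXP}$. From $\xi$ and unary $\kappa$, one can construct in polynomial time Boolean cubes $U,J,V,I,A,B$ with $|U|\ge2$, a circuit for a bijection $(u,j)\mapsto(v,i)$ from $U\times J$ to $V\times I$, and a circuit for labels $\pi(u,v,a)\in B$. If $\xi\in L$, some functions $a(\cdot),b(\cdot)$ satisfy $\pi(u,v,a(u))=b(v)$ for every $(u,j)$. Otherwise, any two functions satisfy this for at most a fraction $2^{-\kappa}$ of the pairs $(u,j)$.*

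*Proof.* Let the verifier use coins $\rho$ and make $Q$ queries to a proof indexed by $\{0,1\}^m$. Take a field $\mathbb F$ of characteristic two and polynomial size at least $\max(c_0m,m+2)$. Test a function $f:\mathbb F^m\to\mathbb F$ as follows, using random $u=(\rho,w',w)$.

- Read $f(w+\lambda w')$ for all $\lambda$, and check that it has degree at most $m$ in $\lambda$.
- For each verifier query $x$, read $f(x+\lambda w)$ at $m+1$ fixed nonzero values of $\lambda$, and interpolate to $\lambda=0$. Treat a nonzero result as the bit $1$, and check that the verifier accepts.

If $\xi\in L$, the multilinear extension of a correct proof always passes.

If $\xi\notin L$, every $f$ fails with probability more than $\epsilon_0=1/(16Q(m+1))$. Otherwise $f$ is $2\epsilon_0$-close to a polynomial of degree at most $m$. With probability at least $7/8$, all reads in the second check agree with that polynomial, which defines a fixed proof. The check then fails with probability at least $3/8$, a contradiction.

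Index the reads by $j\in J_0$, repeating some so that $|J_0|$ is a power of two. The $j$th point has the form $v=e_j(\rho,w')+\lambda_jw$ with $\lambda_j\ne0$. Hence $(u,j)\mapsto(v,i)$, with $i=(\rho,w',j)$, is a bijection.

In the base game, one prover receives $u$ and assigns values to the set of points read. The other receives $v$ and gives one value. They win if the first assignment passes the test and agrees with the second at $v$. If $\xi\notin L$, the value is at most $1-\epsilon_0/|J_0|$. Repeat the game $t\ge\kappa+1$ times, with $t$ polynomial, so that its value is at most $2^{-\kappa-1}$. Use the product bijection.

If $a$ passes all $t$ tests, let $\pi(u,v,a)$ be the tuple of values it assigns to $v$. Otherwise let $\pi(u,v,a)=(\bot,u)$. Labels of the second kind add at most $2^{-t}$ to the satisfied fraction, because the $w'$-components of $u$ are uniform and independent of $v$. ∎

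### B. The Mechanism

Embed $B$ in a binary field with at least $|I|$ elements. Let $H$ be the set of polynomials of degree below $8\kappa$ over this field. View each $\eta\in H$ as a map $B\to I$ by truncating its values. For uniform $\eta$, these values are uniform and $8\kappa$-wise independent. We can sample $\eta$ conditioned on one value by adjusting its constant coefficient.

A parameter is $\theta=(z,u,o,a)$ with $o\in O_z$, and its secret is $(z,u)$. Ill-formed strings are treated as one fixed valid parameter, which does not change (1).

The mechanism draws $c$ and $j$ uniformly and computes $(v,i)$ from $(u,j)$. It draws $\eta$ uniformly subject to $\eta(\pi(u,v,a))=i$. It then releases
$$\big(y(z,o,c),\ v,\ \eta\big).$$

Given $\theta$, the output determines $c$ and $i$, and hence $j$. Each row is therefore uniform on
$$\frac{|C||J||H|}{|I|}=\frac{|Y||V||H|}{s}$$
outputs, where $s=|Z||U|$. By (1), $\omega$ is the largest fraction of $Y\times V\times H$ covered by the supports of a transversal. Write $u(v,i)$ for the first component of the preimage of $(v,i)$.

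### C. Completeness

Choose options $o(z)$ from a tiling and answers $a(u)$ from Lemma C.1. Given $(y,v,\eta)$, let $z$ be the owner whose tile contains $y$, and put $u=u(v,\eta(b(v)))$. The parameter chosen for $(z,u)$ covers this output. Thus $\omega=1$.

### D. Soundness

Fix a transversal $o(z,u),a(z,u)$, and define the load
$$\ell(y,v)=\frac1{|I|}\#\big\{(z,i):y\in N\big(z,o(z,u(v,i))\big)\big\}.$$
For every $v$ we have $\mathbb E_y\ell=1$. By (2), we also have $\mathbb E_y[\ell h]\le\mathbb E_yh-\mu$. Hence $\mathbb E_y(1-\ell)_+\ge\mu$. Applying $e^t\ge1+t+t_+^2/2$ at $t=1-\ell$ gives
$$\mathbb E_y\big(1-e^{-\ell}\big)\le1-\frac1e-\frac{\mu^2}{2e}.\tag{4}$$

Fix $(y,v)$, and abbreviate $u=u(v,i)$. For $b\in B$, let $I_b$ contain those $i$ for which some $z$ satisfies both $y\in N(z,o(z,u))$ and $\pi(u,v,a(z,u))=b$. Put $\beta_b=|I_b|/|I|$. Then $\sum_b\beta_b\le\ell$, and
$$\beta_b\le\nu(v):=\sum_z\max_{b'}\Pr_i\big[\pi(u,v,a(z,u))=b'\big].$$
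Applying Lemma C.1 separately for each $z$ gives $\mathbb E_v\nu\le|Z|2^{-\kappa}$.

The output $(y,v,\eta)$ is covered exactly when $\eta(b)\in I_b$ for some $b$. If these events were independent, their union would have probability
$$1-\prod_b(1-\beta_b)\le1-e^{-\ell}+\tfrac12\sum_b\beta_b^2\le1-e^{-\ell}+\tfrac12\nu\ell.$$
Here we used $0\le e^{-\beta}-(1-\beta)\le\beta^2/2$.

If $\ell\le\kappa$, the Bonferroni inequalities show that using $8\kappa$-wise independence changes the union probability by at most $\ell^{8\kappa}/(8\kappa)!\le2^{-\kappa}$. If $\ell>\kappa$, then $1\le1-e^{-\ell}+2^{-\kappa}$. In both cases, the covered fraction of $H$ is at most
$$1-e^{-\ell}+\tfrac12\nu\ell+2^{-\kappa}.$$
Averaging over $y$ and $v$ and using (4) proves the lemma. ∎

## Appendix D: Proof of Thm. 2

Let $L\in\mathrm{PSPACE}$, and take the system and the number $\mu$ from Lemma 1. Below, "poly" means a polynomial in $|\xi|$ that may depend on $p$ and $L$, but not on the number $m$ of blocks, which we choose last.

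### A. Construction

Put $d=|O|(|C|-1)$. For $(o,c)\in O\times C$, define $b(o,c)\in\{\pm1\}^d$ by
$$b(o,c)_{\gamma,\gamma'}=(-1)^{\gamma\cdot o+\gamma'\cdot c},\qquad\gamma\in O,\quad\gamma'\in C\setminus\{0\}.$$
This vector determines $(o,c)$, and $\mathbb E_c\,b(o,c)=0$ for every $o$.

Let $H_p$ be the binary entropy of $p$. Take the least integer $r$ such that
$$rH_p\ge\log2,\qquad r(\log2-H_p)\ge3,\qquad a:=(1-2p)^r\le\frac{\mu}{12d^2}.$$
Define
$$\sigma=\frac{\mu^2a^2}{128d^2},\qquad\Gamma=\log|Z|+dr(\log2-H_p).$$
The quantities $d$, $r$ and $1/\sigma$ are at most poly, and $d^2a^4\le\sigma$.

A *block* consists of a header and a $d\times r$ binary array. It is *valid* if two conditions hold:

- The header is the encoding of an owner $z$, with each bit repeated $R$ times.
- The row parities of the array, written as signs, equal $b(o,c)$ for some $o\in O_z$ and $c\in C$.

The *slot* of a valid block is $y(z,o,c)$. The first $r-1$ bits of each row are its *free bits*.

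A dataset consists of $m\ge2$ blocks. If all are valid, its secret is the list of their slots together with the first $\ell$ free bits of the dataset. Otherwise its secret is $\bot$. This function has a polynomial-size circuit. Since every slot lies in a tile, exactly $s_1=|Y|^m2^\ell$ secrets other than $\bot$ occur.

We compute an integer $\ell$ for which
$$|\log s_1-m(\Gamma-3\sigma)|\le1.\tag{5}$$
This asks that $\ell\log2$ be within $1$ of $m\big(dr(\log2-H_p)-\log|C|-3\sigma\big)$. Since $d\ge\log|C|$, the first two conditions on $r$ ensure that $0\le\ell\le md(r-1)$. So there are enough free bits.

We first analyze an *ideal mechanism* on valid datasets. It reveals every owner exactly and applies $\mathrm{RR}_p$ to the arrays. Let $\omega_1$ be its recovery probability for the $s_1$ secrets. If $\beta$ is the vector of row signs of a noisy array, then
$$\mathbb E[\beta\mid\text{input block}]=a\,b(o,c),\tag{6}$$
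whatever the free bits are.

### B. The Tileable Case

Let $o(z)$ be a tiling. Generate a block by choosing $z$, $c$ and the free bits uniformly, with $o=o(z)$. Generate the $m$ blocks independently. Under this prior, the secret is uniform on its $s_1$ values.

Given $z$, the density of the noisy array with respect to the uniform distribution is
$$\mathbb E_c\prod_{l=1}^d\big(1+a\,b_l(o(z),c)\,\beta_l\big).$$
Its terms of degree one in $\beta$ vanish. By Parseval's identity, its chi-square divergence from uniform is at most
$$\sum_{j\ge2}\binom dja^{2j}\le d^2a^4\le\sigma.$$
The relative entropy is no larger. So the mutual information between one input block and its ideal output is at least $\Gamma-\sigma$.

We apply Shannon's threshold decoder, drawing each codeword from its own secret class. Let $\imath(\theta;\theta')=\log\big(W(\theta'|\theta)/\mathbb P(\theta')\big)$ be the information density. Draw each $\theta_g$ independently from the prior conditioned on $g$. The attacker outputs $g$ if it is the only value with $\imath(\theta_g;\theta')>t$, where $t=m(\Gamma-2\sigma)$.

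For the true secret, $\imath$ is a sum of $m$ independent terms. Each has mean at least $\Gamma-\sigma$ and lies within $dr\log\frac{1-p}p$ of $\log|Z|$. By Hoeffding's inequality, the true secret fails the test with probability at most $e^{-m/\mathrm{poly}}$.

The probability that a wrong secret passes is at most
$$\frac1{s_1}\sum_{g,g'}\ \Pr_{\theta\sim\mathbb P(\cdot|g'),\ \theta'\sim\mathbb P(\cdot|g)}[\imath>t]\ =\ s_1\Pr_{\theta,\theta'\text{ independent}}[\imath>t]\ \le\ s_1e^{-t}.$$
By (5), this is at most $e^{1-m\sigma}$. Some transversal does at least as well as the average, so
$$\omega_1\ge1-4e^{-m/\mathrm{poly}}.\tag{7}$$

### C. The Obstructed Case

Let $h$ satisfy (2). Put
$$\bar h=\mathbb E_yh(y),\qquad h_{z,o}=\mathbb E_ch(y(z,o,c)),\qquad h_z=\max_{o\in O_z}h_{z,o}.$$
For fixed $z$, consider the function $(o,c)\mapsto h(y(z,o,c))-h_{z,o}$, extended by zero to $o\notin O_z$. It is bounded by $1$ and has mean zero in $c$. Its Fourier expansion therefore has the form $\langle w_z,b(o,c)\rangle$, with $w_z\in[-1,1]^d$.

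Define a statistic of an output block by
$$\varphi(z,\beta)=h_z+\langle w_z,\beta\rangle/a.$$
Its range has length at most $4d/a$. For a uniformly random owner and array, its mean is $\mathbb E_zh_z\le\bar h-\mu$. For an input block with slot $y$, (6) shows that its mean is
$$h_z+h(y)-h_{z,o}\ge h(y).\tag{8}$$

Let $E$ be the set of ideal outputs whose $m$ statistics sum to at least $m(\bar h-\mu/2)$. Hoeffding's inequality for the uniform distribution gives
$$|E|\le e^{-4m\sigma}\,|Z|^m\,2^{mdr}.$$

Fix any transversal and draw a uniform secret. Its slots $y_1,\dots,y_m$ are independent and uniform. Hence $\sum_ih(y_i)\ge m(\bar h-\mu/4)$, except with probability $e^{-m\sigma}$. Given the dataset, the output blocks are independent. By (8), their statistics sum to at least $\sum_ih(y_i)-m\mu/4$, except with probability $e^{-m\sigma}$. So the output lies outside $E$ with probability at most $2e^{-m\sigma}$.

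Hoeffding's inequality for the bit flips shows that, except with probability $e^{-m/\mathrm{poly}}$,
$$W(\theta'|\theta)\le\exp(-mdrH_p+m\sigma/2).$$
An optimal attacker assigns one guess to each output. By (5), the probability of a correct guess outside these exceptional events is at most
$$\frac{|E|}{s_1}\exp(-mdrH_p+m\sigma/2)\le e^{1-m\sigma/2}.$$
Therefore
$$\omega_1\le6e^{-m/\mathrm{poly}}.\tag{9}$$

### D. Returning to Randomized Response

On valid datasets, $\mathrm{RR}_p$ is a post-processing of the ideal mechanism, so (9) still holds. Conversely, choose an odd $R\ge3$ of order $\log(m\cdot\mathrm{poly})$ so that majority decoding recovers all headers with probability at least $0.99$. Then (7) loses at most $0.01$.

Adding the class $\bot$ gives $s=s_1+1$ and increases $\Psi$ by an amount in $[0,1]$. Since $s_1\ge2^m$, the recovery probability changes by at most $2^{-m}$.

The dataset has $n\le m\log m\cdot\mathrm{poly}$ bits. Take $m$ to be a sufficiently large polynomial in $|\xi|$. Then $\omega\ge0.9$ if $\xi\in L$, and $\omega\le\exp(-n^{1-\delta})$ otherwise. This proves hardness. Membership in PSPACE follows from App. A, as in the first paragraph of App. E. ∎

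## Appendix E: Proofs of Thm. 1 and Cor. 1

*Membership.* Guessing a transversal and evaluating (1) puts both problems in NEXP. Both $K/\alpha$ and $K^{1/\alpha}$ are at most $1+(K-1)/\alpha$. So every no-instance has $\alpha(\Psi-1)<K-1$, while every yes-instance has $\Psi-1\ge K-1$. Comparing the number $\Lambda$ from Prop. 1 with $K-1$ gives the EXP and PSPACE bounds.

*Hardness of the additive problem.* In each case we produce rationals $K_0>1$ and $\zeta\in(0,1)$ such that
$$\xi\in L\ \Rightarrow\ \Psi\ge K_0,\qquad\xi\notin L\ \Rightarrow\ \Psi\le(1-\zeta)K_0/\alpha.\tag{10}$$

- For $\alpha<\alpha^*$ and $L\in\mathrm{NEXP}$, apply Lemma 2 to the system with one owner and one slot. It is tileable and $0$-obstructed. Take $K_0=s$, and choose constants $\kappa,\zeta$ with $1-1/e+2^{1-\kappa}\le(1-\zeta)/\alpha$.
- For $\alpha=\alpha^*$ and $L\in\mathrm{EXP}$, apply Lemmas 1 and 2 to the same $\xi$. Choose a polynomial $\kappa$ with $2|Z|2^{-\kappa}\le\mu^2/12$. No-instances then have $\omega\le1-1/e-\mu^2/12$. Take $K_0=s$ and $\zeta=\mu^2/12$.
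- For $\alpha>\alpha^*$ and $L\in\mathrm{PSPACE}$, use the construction of App. D with $p=1/4$ and $n$ sufficiently large. Take $K_0=0.9s$ and $\zeta=1/2$.

*Hardness of the ratio problem.* Choose $\tau$, a power of $1/2$ of polynomial bit length, with $t:=\tau(K_0-1)\le\zeta$. Run the mechanism in (10) with probability $\tau$, and otherwise release a new constant symbol. By (1), the new leakage is $\log(1+\tau(\Psi-1))$.

Set $K=1+t$. In the yes case, the new leakage is at least $\log K$. In the no case, it is at most
$$\tau(\Psi-1)\le\frac{(1-\zeta)t}{\alpha}<\frac{t-t^2/2}{\alpha}\le\frac{\log K}{\alpha}.$$
This proves Thm. 1.

*The corollary.* A polynomial-time algorithm for some $\alpha\le\alpha^*$ would give P = EXP, contrary to the time hierarchy theorem. The stated certificates would give $\mathrm{coNEXP}\subseteq\mathrm{NP}$. Then $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$, so NEXP would be closed under complement and contained in NP. This contradicts the nondeterministic time hierarchy theorem. ∎
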